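# The price of avoiding clustered points in marginally coupled designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marginally coupled design with $n$ runs can carry a number $p$ of orthogonal qualitative factors that is proportional to $n$. Much of the theory of these designs aims at keeping the points for the $q$ quantitative factors free of clusters. We show that this aim conflicts with uniformity, and we locate the threshold where the conflict begins. Uniformity is measured by the qualitative-quantitative discrepancy of the projections onto one qualitative factor and all quantitative factors. For run sizes that are powers of a prime-power number of levels, its optimal order is $(\log n)^{(q-1)/2}/n$ for every admissible $p$. Unclustered designs reach this order if and only if $p\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$. Beyond this threshold, almost every run of an optimal design lies in a cluster. For unclustered designs with a uniform quantitative part, the optimal order is $(\log n)^{q-1}/n$ when $p$ is proportional to $n$. For $q=2$ it is $\log n/(n\sqrt{\log(n/p)})$ across the whole transition. The lower bound holds for arbitrary point sets and arbitrary orthogonal arrays.

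## 1. Introduction

Many computer experiments have inputs of two kinds, qualitative and quantitative. The sliced Latin hypercube designs of Qian (2012) assign a small Latin hypercube design (LHD) to every level combination of the qualitative factors, so their size grows exponentially with the number of such factors. The marginally coupled designs (MCDs) of Deng, Hung and Lin (2015) require a small LHD only for each level of each single factor. With $n$ runs they admit up to $n/s$ orthogonal $s$-level factors. The first MCDs had clustered points, and He, Lin and Sun (2017, 2019) developed constructions to remove the clusters. Yang et al. (2023) extended the coupling to pairs of factors. In the opposite direction, Huang et al. (2016) clustered the points of sliced designs on purpose, to compare responses across slices.

Write a design as $D=(D_1,D_2)$, where $D_1$ holds $p$ qualitative factors and $D_2$ holds $q$ quantitative factors. A *slice* is the set of rows of $D_2$ at one level of one column of $D_1$. As an example, take

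$$
D_1=\begin{pmatrix}0&1&0&1&1&0&1&0\\0&1&1&0&1&0&0&1\end{pmatrix}^T
$$

together with either of

$$
D_2^{(1)}=\begin{pmatrix}0&1&2&3&4&5&6&7\\0&1&4&5&2&3&6&7\end{pmatrix}^T,\qquad
D_2^{(2)}=\begin{pmatrix}0&1&2&3&4&5&6&7\\0&4&2&6&1&5&3&7\end{pmatrix}^T. \tag{1}
$$

Both choices give MCDs. The first consists of four tight pairs, while the second has one point in every dyadic rectangle of area $1/8$. One expects a good MCD to resemble the second.

Zhang, Yang and Zhou (2021) asked which MCD is best for given $(n,p,q)$. To make the question precise they introduced the qualitative-quantitative discrepancy (QQD), built on the wrap-around discrepancy (WD) of Hickernell (1998). Chen et al. (2016) had used a related combined measure for sliced designs. For large $n$, the benchmark is the theorem of Roth (1954) in its periodic form (Lev, 1995): every slice has WD at least of order $(\log n)^{(q-1)/2}/n$. To our knowledge, it has not been determined whether many orthogonal factors can have slices of this quality simultaneously.

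This paper shows that they can, but only with clustered points once $p=n^{1-o(1)}$. Without clusters there is a stronger irregularity of distribution than Roth's. It is caused jointly by the qualitative factors, and it doubles the exponent of $\log n$ when $p$ is proportional to $n$. Thus any two of the following properties are compatible, but all three are not: an economical run size, unclustered points, and slices of optimal order.

Section 2 defines the criterion and a measure of clustering. Section 3 gives the lower bound. Section 4 constructs MCDs that attain it and describes the optimal designs. Section 5 contains examples and Section 6 concludes. Proofs are in the Appendix.

## 2. The marginal qualitative-quantitative discrepancy

Throughout, $q\ge2$ and $s\ge2$ are fixed. The array $D_1=(z_1,\dots,z_p)$ is an $\mathrm{OA}(n,p,s,2)$: each column takes its $s$ levels equally often, and each pair of columns takes the $s^2$ level pairs equally often. The rows $x_1,\dots,x_n$ of $D_2$ are arbitrary points of the torus $[0,1)^q$. For an LHD, level $y\in\{0,\dots,n-1\}$ is placed at $(2y+1)/(2n)$. The design is an MCD if $D_2$ is an LHD and every slice has, in every coordinate, one point in each interval $[is/n,(i+1)s/n)$.

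Logarithms are natural unless a base is shown. Put

$$
d=q-1,\qquad L=1+\log n,\qquad \omega=\frac{L}{1+\log(n/p)}\in[1,L].
$$

The parameter $\omega$ is bounded when $p\le n^{1-\varepsilon}$, and it has order $L$ when $p$ is proportional to $n$. The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or the design. We write $X\asymp Y$ for $cY\le X\le CY$.

### 2.1. The expression of the criterion

Let $K$ be the positive semidefinite matrix with entries

$$
K(i,i')=\prod_{k=1}^q\Big(\frac32-|x_{ik}-x_{i'k}|+|x_{ik}-x_{i'k}|^2\Big),
$$

so that $\mathrm{WD}^2(D_2)=n^{-2}\mathbf 1^TK\mathbf 1-(4/3)^q$. Let $\delta^l_{ii'}$ be $1$ if runs $i$ and $i'$ agree in $z_l$, and $0$ otherwise. By Theorem 1 of Zhang, Yang and Zhou (2021),

$$
\mathrm{QQD}^2(z_l,D_2)=-\frac{5s+1}{4s}\Big(\frac43\Big)^q+\frac1{n^2}\sum_{i,i'}\frac{5+\delta^l_{ii'}}4\,K(i,i').
$$

When $s^p$ far exceeds $n$, almost all level combinations of $D_1$ are unobserved. Marginal coupling is meant to control the projections $(z_l,D_2)$, so we study the *marginal QQD*

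$$
Q(D)=\frac1p\sum_{l=1}^p\mathrm{QQD}^2(z_l,D_2).
$$

**Lemma 1.** *Let $S(D)$ be the mean of $\mathrm{WD}^2$ over the $ps$ slices, and define the matrix $\rho$ by*

$$
\rho(i,i')=\frac1{np(s-1)}\sum_{l=1}^p(s\delta^l_{ii'}-1).
$$

*Then $Q(D)=\frac54\mathrm{WD}^2(D_2)+\frac1{4s}S(D)$, and*

$$
n^2Q(D)=\frac{5s+1}{4s}\,n^2\mathrm{WD}^2(D_2)+\frac{s-1}{4s}\,n\operatorname{tr}(\rho K). \tag{2}
$$

*Moreover, $p(s-1)\rho$ is an orthogonal projection of rank $p(s-1)$. The diagonal entries of $\rho$ equal $1/n$, and all entries are at least $-1/(n(s-1))$.*

Convexity gives $\mathrm{WD}^2(D_2)\le S(D)$, so $Q(D)\asymp S(D)$. Every result below is therefore also a result on the mean squared discrepancy of the slices. Roth's bound, which is recovered in Lemma 3 of the Appendix, reads

$$
n^2Q(D)\ge n^2\mathrm{WD}^2(D_2)\ge cL^d. \tag{3}
$$

### 2.2. The isolation index

A *shape* is a vector $j$ of $q$ nonnegative integers. Write $|j|=\sum_kj_k$ and $\mathcal T_h=\{j:|j|=h\}$. Given a shift $u\in[0,1)^q$, the *cells* of shape $j$ are the boxes

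$$
u+\prod_{k=1}^q\big[y_k2^{-j_k},(y_k+1)2^{-j_k}\big)\pmod 1,\qquad y_k=0,\dots,2^{j_k}-1.
$$

Let $N_j(i)$ be the number of runs in the cell of $x_i$, counting run $i$ itself. Put $b=\lceil\log_2n\rceil$. For an integer $t\ge0$, define the *isolation index*

$$
\eta_t(D_2)=\Pr\{N_j(i)<s\},
$$

where the run $i$, the shape $j\in\mathcal T_{b+t}$ and the shift $u$ are independent and uniform.

A cell in this definition contains at most $2^{-t}$ runs on average. If $t$ is large and $\eta_t$ is small, then a typical run shares a very small box with at least $s-1$ others. This is our meaning of a cluster. Closeness is measured by volume, as in the maximum projection criterion of Joseph, Gul and Ba (2015). In particular, $\eta_t=1$ if the product of the $q$ circular distances between any two runs is at least $2^{-t}/n$.

We consider two requirements on the quantitative part:

- **(U)** $n^2\mathrm{WD}^2(D_2)\le AL^d$;
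- **(S)** $\eta_t(D_2)\ge\eta$.

Condition (U) says that $D_2$ has discrepancy of optimal order. Condition (S) asks only that a fixed positive proportion of the runs be unclustered.

## 3. The lower bound of the marginal QQD

**Theorem 1.** *For $A>0$ and $0<\eta\le1$ there is $c=c(q,s,A,\eta)>0$ with the following property. If $D_1$ is any $\mathrm{OA}(n,p,s,2)$, and $D_2$ satisfies (U) and satisfies (S) for some integer $0\le t\le c\,\omega$, then*

$$
n^2Q(D)\ \ge\ c\,(L\omega)^d=c\,\frac{(1+\log n)^{2(q-1)}}{(1+\log(n/p))^{q-1}}.
$$

For fixed $t$ the restriction $t\le c\,\omega$ can be dropped, with a constant that also depends on $t$. Indeed, if it fails then $\omega$ is bounded and (3) applies.

Theorem 1 improves (3) by the factor $\omega^d$. It assumes no Latin hypercube, coupling or algebraic structure. For factors with many levels it needs no assumption on clustering either.

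**Corollary 1.** *There is $s_0=s_0(q,A)$ such that, for $s\ge s_0$, condition (U) alone implies $n^2Q(D)\ge c(L\omega)^d$.*

The proof treats $\rho$ as a density matrix. Orthogonality makes its von Neumann entropy at least $\log p$, so at most $\log(n/p)$ can be gained by erasing off-diagonal entries. Spread over about $L$ dyadic scales, this gain is small on a typical range of $c\,\omega$ consecutive scales. On such a range, the levels of unclustered runs cannot balance one another in boxes containing about $\omega^d$ runs. Choosing scales by telescoping an entropy is a familiar device; see, for example, Tao (2016). Here a matrix version of it is combined with Roth's decomposition by shapes.

**Remark 1.** No bound applied to one qualitative factor at a time can yield Theorem 1, since for $p=1$ an unclustered design attains (3) by Theorem 2 below. This includes the bounds of Zhang, Yang and Zhou (2021) applied to $(z_l,D_2)$.

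## 4. The connection between the marginal QQD and linear designs

Let $s$ be a prime power and $n=s^m$. We combine the subspace construction of He, Lin and Sun (2019) with the scrambled nets of Owen (1995).

Index the runs by an $m$-dimensional vector space $V$ over $\mathbb F_s$. The qualitative factors are linear forms $\lambda_1,\dots,\lambda_p$ on $V$. For the $k$th quantitative factor, choose an ordered basis $g_{k,0},\dots,g_{k,m-1}$, and call the coordinates of $f\in V$ in this basis its *digits*. A *scrambling* maps each digit to $\{0,\dots,s-1\}$ by a bijection that may depend on $k$ and on the preceding digits. The resulting base-$s$ number, most significant digit first, is the level of run $f$.

Let $V_j$ be the subspace on which, for every $k$, the first $j_k$ digits of factor $k$ vanish. Set $V_j=0$ if some $j_k>m$. The bases have *quality* $\tau$ if $\dim V_j=m-|j|$ whenever $|j|\le m-\tau$. This is the usual digital net property. Define

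$$
\mathcal E(\lambda)=\sum_{j:\ |j|\le m-\tau}s^{2(m-|j|)}\,\mathbf 1\{\lambda(V_j)=0\}.
$$

**Lemma 2.** *Suppose that the bases have quality $\tau$, that $\lambda_1,\dots,\lambda_p$ are pairwise nonproportional, and that $\lambda_l(g_{k,m-1})\ne0$ for all $l$ and $k$. Then every scrambling gives an MCD. For some scrambling,*

$$
n^2\mathrm{WD}^2(D_2)\le Cm^d\quad\text{and}\quad n^2Q(D)\le C\big(m^d+\max_l\mathcal E(\lambda_l)\big),
$$

*where $C=C(q,s,\tau)$.*

The first estimate is the classical mean square bound for scrambled nets (Hickernell, 1996). The second reduces the construction to finding many forms that vanish on no large $V_j$.

**Theorem 2.** *There are $A_0,t_0,C$, depending only on $q$ and $s$, such that for all $n=s^m$ and $1\le p\le n/(2s^q)$ some MCD satisfies (U) with $A=A_0$, has $\eta_t(D_2)\ge1/2$ for all $t\ge t_0$, and has*

$$
n^2Q(D)\le CL^d\min\{L^{d-1}\omega,\ e^{C\omega}\}.
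$$

Theorems 1 and 2 together give the cost of avoiding clusters.

**Corollary 2.** *Fix $A\ge A_0$, $t\ge t_0$ and $0<\eta\le1/2$. For $n=s^m$ and $p\le n/(2s^q)$, let $Q^*$ be the minimum of $Q$ over the MCDs that satisfy (U) and (S).*

1. *If $q=2$, then $n^2Q^*\asymp L^2/(1+\log(n/p))$, uniformly in $p$.*
2. *For every $q\ge2$, if $p\ge\delta n$ with $\delta>0$ fixed, then $n^2Q^*\asymp L^{2(q-1)}$.*
3. *For every $q\ge2$, along a sequence with $n\to\infty$, we have $n^2Q^*=O(L^{q-1})$ if and only if $\limsup(\log p/\log n)<1$.*

*The same orders hold without the requirement that the design be an MCD.*

When clusters are allowed, the dependence on $p$ disappears.

**Theorem 3.** *For $n=s^m$ with $m\ge2$ and every $1\le p\le n/s$, the minimum of $n^2Q(D)$ over all MCDs is $\asymp L^d$, uniformly in $p$.*

**Corollary 3.** *Let $n\to\infty$ and $\log p/\log n\to1$. If a sequence of designs has $n^2Q(D)=O(L^d)$, then $\eta_t(D_2)\to0$ for every sequence of integers $0\le t=o(\omega)$. In particular, this holds for the minimizers in Theorem 3 and for all designs within a constant factor of them.*

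Thus, in the economical range $p=n^{1-o(1)}$, almost every run of a best MCD shares a typical box of volume $o(1/n)$ with at least $s-1$ other runs.

## 5. Illustrative examples

**Example 1.** For the designs in (1), formula (2) gives the following values.

| Design | $n^2\mathrm{WD}^2(D_2)$ | $n\operatorname{tr}(\rho K)$ | $n^2Q(D)$ |
|---|---|---|---|
| $(D_1,D_2^{(1)})$ | 0.730 | 2.852 | 1.360 |
| $(D_1,D_2^{(2)})$ | 0.632 | 3.002 | 1.245 |

With eight runs the unclustered design wins, although its second term is already larger. For large economical designs the second term dominates, and the best clustered designs win by an unbounded factor.

**Example 2.** Let $s=q=2$ and $V=\mathbb F_2^m$, with the standard basis for the first factor and its reversal for the second. This is the Hammersley design, and $m=3$ gives $D_2^{(2)}$. By Lemmas 2 and 4, a suitable scrambling satisfies (U) and (S).

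A form allowed by Lemma 2 is a binary word that begins and ends with $1$. If the word contains $\nu$ consecutive zeros, the factor is constant on each rectangle of a certain partition into rectangles of $2^\nu$ runs. A typical word has about $\log_2m$ consecutive zeros somewhere, which explains an imbalance of order $\log n$. Theorem 1 shows that when $p\asymp n$ no other orthogonal array, regular or not, avoids this order.

**Example 3.** The table lists the optimal order of $n^2Q$ for several growth rates of $p$.

| $p$ | All MCDs | (U) and (S), $q=2$ | (U) and (S), $q\ge3$ |
|---|---|---|---|
| at most $n^{1-\varepsilon}$ | $L^d$ | $L$ | $L^d$ |
| $ne^{-\sqrt L}$ | $L^d$ | $L^{3/2}$ | between $L^{3d/2}$ and $L^{2d-1/2}$ |
| $n/L$ | $L^d$ | $L^2/\log L$ | between $L^{2d}/(\log L)^d$ and $L^{2d}/\log L$ |
| $\delta n$ | $L^d$ | $L^2$ | $L^{2d}$ |

## 6. Conclusion

Clustered points in MCDs are not merely a defect of the early constructions. Once $p=n^{1-o(1)}$ they are necessary for optimal marginal uniformity, and for $p\le n^{1-\varepsilon}$ they can be removed at the cost of a constant factor. When $p\asymp n$, removing them while keeping the quantitative part uniform multiplies the optimal discrepancy by a factor of exact order $(\log n)^{(q-1)/2}$.

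For $q\ge3$, our bounds do not match between these two regimes, and the exact order there remains open. The results concern the marginal projections of the QQD and are asymptotic, with unoptimized constants. Example 1 shows that they need not rank small designs.

## Appendix

***Proof of Lemma 1.*** The first identity follows by grouping the pairs with $\delta^l_{ii'}=1$ into slices. Identity (2) follows from

$$
\frac{5+\delta}4=\frac{5s+1}{4s}+\frac{s\delta-1}{4s}.
$$

The matrix with entries $(s\delta^l_{ii'}-1)/n$ is the orthogonal projection onto the $(s-1)$-dimensional space of contrasts of $z_l$. Strength two makes these spaces mutually orthogonal. The claims on the entries are immediate. ∎

For Theorem 1 we decompose $K$ by shapes. Write $X\preceq Y$ if $Y-X$ is positive semidefinite. Put

$$
\varphi(y)=\sqrt2\,|\sin\pi y|,\qquad w_j(i)=\prod_{k=1}^q\varphi\big(2^{j_k}(x_{ik}-u_k)\big).
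$$

Let $J_j(i,i')=w_j(i)w_j(i')$ if runs $i$ and $i'$ lie in the same cell of shape $j$, and $0$ otherwise. Then $J_j\succeq0$, and its entries lie in $[0,2^q]$. Its mean $\bar J_j$ over $u$ has unit diagonal. Set

$$
R_j=\mathbf 1^T\bar J_j\mathbf 1-(8/\pi^2)^q\,n^22^{-|j|}.
$$

**Lemma 3.** *The following hold with constants depending only on $q$.*

(a) *$K\succeq c\sum_j2^{-|j|}\bar J_j$. Also $R_j\ge0$ and $\sum_j2^{-|j|}R_j\le Cn^2\mathrm{WD}^2(D_2)$.*

(b) *$n^2\mathrm{WD}^2(D_2)\ge cL^d$.*

(c) *Assume (U) and $b/2\le h\le b$. For independent uniform $i$, $u$ and $j\in\mathcal T_h$, we have $\mathrm E\,N_j(i)\le C(1+A)2^{b-h}$.*

*Proof.* (a) We have $\bar J_j(i,i')=\prod_k\psi_{j_k}(x_{ik}-x_{i'k})$, where $\psi_a$ is $2^a$ times the circular autocorrelation of $\varphi(2^ay)\mathbf 1\{0\le y<2^{-a}\}$. Its Fourier coefficients are

$$
\hat\psi_a(\xi)=2^{-a}|F(2^{-a}\xi)|^2,\qquad F(y)=\int_0^1\varphi(v)e^{-2\pi\mathrm iyv}\,dv.
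$$

Here $F(0)^2=8/\pi^2$, and two integrations by parts give $|F(y)|\le C(1+|y|)^{-2}$. Hence

$$
\sum_{a\ge0}2^{-a}\hat\psi_a(\xi)\le C\sum_{a\ge0}4^{-a}(1+2^{-a}|\xi|)^{-4}\le\frac C{1+\xi^2}.
$$

The kernel $\frac32-|y|+y^2$ has Fourier coefficients $4/3$ at $\xi=0$ and $1/(2\pi^2\xi^2)$ elsewhere. Multiplying the comparison over the coordinates proves the matrix inequality.

Both $R_j$ and $n^2\mathrm{WD}^2(D_2)$ are sums, over $\xi\in\mathbb Z^q\setminus\{0\}$, of the respective Fourier coefficient times $|\sum_ie^{2\pi\mathrm i\xi\cdot x_i}|^2$. The same comparison gives the other two claims.

(b) For $|j|=b+1$, keeping only the diagonal of $\bar J_j$ gives $R_j\ge n-n^22^{-b-1}\ge n/2$. Sum over $\mathcal T_{b+1}$ and use (a).

(c) Define $j^-$ by $j^-_k=\max(j_k-1,0)$. If $y$ and $y'$ lie in a common arc of length $2^{-j_k}$, then

$$
\psi_{j_k^-}(y-y')\ge\min_{0\le\delta\le1/2}\int_0^{1-\delta}\varphi(v)\varphi(v+\delta)\,dv>0.
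$$

Therefore

$$
\sum_iN_j(i)\le C\,\mathbf 1^T\bar J_{j^-}\mathbf 1\le C\big(n^22^{-h}+R_{j^-}\big).
$$

The map $j\mapsto j^-$ is at most $2^q$-to-one, and $|\mathcal T_h|\ge cL^d$. By (a) and (U), the mean of $R_{j^-}$ over $\mathcal T_h$ is at most $CA2^h\le2CAn$. Divide by $n$. ∎

***Proof of Theorem 1.*** Let $0<\varepsilon\le\eta/(12d)$ be a constant, to be fixed in Step 4, and put $\ell=\lfloor\varepsilon\omega\rfloor$. We take $c\le\varepsilon$, so that $t\le\ell$. Since $L\le2b$,

$$
\ell\le2\varepsilon b,\qquad \ell\log(n/p)\le2\varepsilon b. \tag{4}
$$

If $\ell$ is below a constant depending on $q$, then $\omega$ is bounded and the theorem follows from (3). So assume that $\ell\ge1$ and $|\mathcal T_\ell|\le2^\ell$. Put

$$
\mu=\lfloor\log_2|\mathcal T_\ell|\rfloor\le\ell,\qquad h=b-\mu-\ell\ge b/2.
$$

Choose $a\in\mathcal T_h$ and the shift $u$ independently and uniformly, and let

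$$
B=\frac1{|\mathcal T_\ell|}\sum_{v\in\mathcal T_\ell}J_{a+v}.
$$

We shall prove that $\mathrm E\operatorname{tr}(\rho B)$ is bounded below by a positive constant.

For a fixed shape $y$, the shape $a+y$ is uniform on a subset of $\mathcal T_{h+|y|}$. Since $|\mathcal T_h|=\binom{h+d}d$, this subset has relative size

$$
\frac{|\mathcal T_h|}{|\mathcal T_{h+|y|}|}\ge\Big(\frac h{h+|y|}\Big)^d. \tag{5}
$$

*Step 1: the second moment of $B$.* Let $v\vee v'$ be the coordinatewise maximum. Two runs share cells of shapes $a+v$ and $a+v'$ exactly when they share a cell of shape $a+(v\vee v')$. Hence, with $i$ uniform,

$$
\frac1n\mathrm E\operatorname{tr}(B^2)\le\frac{4^q}{|\mathcal T_\ell|^2}\sum_{v,v'}\mathrm E\,N_{a+(v\vee v')}(i).
$$

Put $r=|v\vee v'|-\ell$. Then $|v_k-v'_k|\le r$ for all $k$, so for given $v$ and $r$ there are at most $(2r+1)^d$ choices of $v'$.

We have $|a+(v\vee v')|=b-\mu+r$. If $r\le\mu$, Lemma 3(c) and (5) bound the expectation by $C2^{\mu-r}$. If $r>\mu$, replace $v\vee v'$ by a fixed shape $y\le v\vee v'$ with $|y|=\ell+\mu$. This only enlarges the cells, and it bounds the expectation by $C$. Consequently

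$$
\frac1n\mathrm E\operatorname{tr}(B^2)\le C\Big(1+\frac{2^\mu}{|\mathcal T_\ell|}\sum_{r\ge0}(2r+1)^d2^{-r}\Big)\le C_1, \tag{6}
$$

where $C_1=C_1(q,A)$ does not depend on $\varepsilon$.

*Step 2: entropy.* Fix $u$, and let $\mathbf e=(1,0,\dots,0)$. For an integer $\alpha\ge0$, obtain $\rho_\alpha$ from $\rho$ by setting to zero the entries whose two runs lie in different cells of shape $\alpha\mathbf e$. Each $\rho_\alpha$ is positive semidefinite with trace one, and $\rho_0=\rho$.

Let $H(\sigma)=-\operatorname{tr}(\sigma\log\sigma)$. By Lemma 1, $H(\rho_0)=\log(p(s-1))$, and always $H(\rho_\alpha)\le\log n$.

We use the quantum Pinsker inequality (Hiai, Ohya and Tsukada, 1981). It states that if $\sigma,\sigma'$ are positive semidefinite with trace one, and the range of $\sigma$ lies in that of $\sigma'$, then

$$
\operatorname{tr}\big(\sigma(\log\sigma-\log\sigma')\big)\ge\tfrac12\|\sigma-\sigma'\|_1^2.
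$$

Here $\|\cdot\|_1$ is the trace norm, and logarithms are taken on the ranges.

For $\alpha<\alpha'$, the matrix $\rho_{\alpha'}$ is the average of the conjugates of $\rho_\alpha$ by the diagonal sign matrices that are constant on cells of shape $\alpha'\mathbf e$. The identity is one of these, so the range condition holds. Also $\log\rho_{\alpha'}$ is block diagonal with respect to these cells, so $\operatorname{tr}(\rho_\alpha\log\rho_{\alpha'})=-H(\rho_{\alpha'})$. Thus

$$
\|\rho_\alpha-\rho_{\alpha'}\|_1^2\le2\big(H(\rho_{\alpha'})-H(\rho_\alpha)\big).
$$

Telescoping in each residue class modulo $3\ell$ and using (4), we obtain

$$
\sum_{\alpha\ge0}\|\rho_\alpha-\rho_{\alpha+3\ell}\|_1^2\le6\ell\log(n/p)\le12\varepsilon b.
$$

For every $\alpha$ we have $\Pr\{a_1=\alpha\}\le d/(h+d)\le2d/b$. By the Cauchy–Schwarz inequality,

$$
\mathrm E\,\|\rho_{a_1}-\rho_{a_1+3\ell}\|_1\le\sqrt{24d\varepsilon}. \tag{7}
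$$

*Step 3: unclustered runs do not cancel.* Let $a^*=a+3\ell\mathbf e$. Let $\rho^*$ be the block diagonal part of $\rho$ with respect to the cells of shape $a^*$. Obtain $\sigma$ from $\rho^*$ by keeping only the blocks with fewer than $s$ runs, and let $\mathcal I$ be the set of runs in those blocks. Each kept block is positive semidefinite with trace less than $s/n$. Hence

$$
0\preceq\sigma\preceq\rho^*,\qquad \sigma\preceq(s/n)I. \tag{8}
$$

Let $a'=a+(\mu+\ell+t)\mathbf e$. Since $\mu+\ell+t\le3\ell$, we have $N_{a^*}(i)\le N_{a'}(i)$. By (4) and (5), $a'$ is uniform on a subset of $\mathcal T_{b+t}$ of relative size at least $1-3d\ell/b\ge1-\eta/2$. Condition (S) therefore gives $\Pr\{i\in\mathcal I\}\ge\eta/2$.

The law of $w_j(i)$ under the random shift does not depend on $i$ or $j$, and it has no atom at zero. Choose $\gamma=\gamma(q,\eta)>0$ with $\Pr\{w_j(i)^2<\gamma\}\le\eta/4$.

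For a set $G$ of at most $s-1$ runs and weights $w(i)\ge0$, Lemma 1 gives

$$
\sum_{i,i'\in G}\rho(i,i')w(i)w(i')\ge\frac1n\Big(1-\frac{|G|-1}{s-1}\Big)\sum_{i\in G}w(i)^2\ge\frac1{ns}\sum_{i\in G}w(i)^2.
$$

Apply this to each intersection of a kept block with a cell of shape $j$. It follows that $\operatorname{tr}(\sigma J_j)\ge(ns)^{-1}\sum_{i\in\mathcal I}w_j(i)^2$, and so

$$
\mathrm E\operatorname{tr}(\sigma B)\ge c_1:=\frac{\gamma\eta}{4s}. \tag{9}
$$

*Step 4: transfer from $\sigma$ to $\rho$.* Put $\Theta=sC_1/c_1$. Obtain $\tilde B$ from $B$ by replacing each eigenvalue $y$ with $\min(y,\Theta)$. Then

$$
0\preceq\tilde B\preceq\Theta I,\qquad B-\frac{B^2}{4\Theta}\preceq\tilde B\preceq B.
$$

Both $B$ and $\tilde B$ are block diagonal with respect to the cells of shape $a$. Together with (8), this gives

$$
\operatorname{tr}(\rho\tilde B)=\operatorname{tr}(\rho_{a_1}\tilde B),\qquad
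\operatorname{tr}(\rho_{a_1+3\ell}\tilde B)=\operatorname{tr}(\rho^*\tilde B)\ge\operatorname{tr}(\sigma\tilde B).
$$

Using (8) once more,

$$
\operatorname{tr}(\rho B)\ge\operatorname{tr}(\sigma B)-\frac s{4\Theta n}\operatorname{tr}(B^2)-\Theta\,\|\rho_{a_1}-\rho_{a_1+3\ell}\|_1.
$$

By (6), (7) and (9), the expectation of the right side is at least $\frac34c_1-\Theta\sqrt{24d\varepsilon}$. Neither $c_1$ nor $\Theta$ depends on $\varepsilon$. We may therefore fix $\varepsilon$ so small that $\mathrm E\operatorname{tr}(\rho B)\ge c_1/2$.

For each $v$, the map $a\mapsto a+v$ is an injection from $\mathcal T_h$ into $\mathcal T_{b-\mu}$. Lemma 3(a) now yields

$$
n\operatorname{tr}(\rho K)\ge c\,2^\mu\sum_{j\in\mathcal T_{b-\mu}}\operatorname{tr}(\rho\bar J_j)\ge c\,2^\mu|\mathcal T_h|\,\mathrm E\operatorname{tr}(\rho B)\ge c\,\ell^dL^d.
$$

Since $\ell\ge\varepsilon\omega/2$, the theorem follows from (2). ∎

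***Proof of Corollary 1.*** Lemma 3(c) with $h=b$ and Markov's inequality give $1-\eta_0(D_2)\le C(1+A)/s$, where $C$ depends only on $q$. For $s\ge2C(1+A)$, apply Theorem 1 with $t=0$ and $\eta=1/2$. ∎

***Proof of Lemma 2.*** Nonzero, pairwise nonproportional forms give an orthogonal array of strength two, and each basis gives an LHD column. The runs in an interval $[is/n,(i+1)s/n)$ of coordinate $k$ form a coset of $\mathbb F_s\,g_{k,m-1}$. Each $\lambda_l$ takes every value once on such a coset. So the design is an MCD.

Choose all the scrambling bijections independently and uniformly. Suppose that two runs share exactly their first $\alpha$ digits in one coordinate. The expected kernel value in that coordinate is then $\frac32-y_\alpha$, where $y_\alpha\in[0,s^{-\alpha}]$ depends only on $\alpha$, $s$ and $m$. Write this value as $\beta_0+\dots+\beta_\alpha$, so that $|\beta_\alpha|\le s^{1-\alpha}$. Independence of the coordinates gives

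$$
\mathrm E\,K(f,f')=\sum_{j\in\{0,\dots,m\}^q}\beta_j\,\mathbf 1\{f-f'\in V_j\},\qquad \beta_j=\prod_k\beta_{j_k},\quad|\beta_j|\le s^{q-|j|}.
$$

Averaging the one-dimensional kernel over all pairs of the $n$ levels gives $\sum_\alpha\beta_\alpha s^{-\alpha}=\frac43+\frac1{6n^2}$. Therefore

$$
\mathrm E\,n^2\mathrm{WD}^2(D_2)=n\sum_j\beta_j\big(|V_j|-s^{m-|j|}\big)+O(1).
$$

The terms with $|j|\le m-\tau$ vanish. For the others, $s^{m-|j|}\le|V_j|\le s^\tau$, and $\sum_{|j|>m-\tau}s^{m-|j|}\le Cm^d$. So this expectation is at most $Cm^d$.

Next, $\sum_{f\in V_j}(s\mathbf 1\{\lambda(f)=0\}-1)$ equals $(s-1)|V_j|$ if $\lambda(V_j)=0$, and equals $0$ otherwise. Hence

$$
\mathrm E\,n\operatorname{tr}(\rho K)=\frac np\sum_l\sum_j\beta_j|V_j|\,\mathbf 1\{\lambda_l(V_j)=0\}\le C\big(m^d+\max_l\mathcal E(\lambda_l)\big).
$$

Both random variables are nonnegative. By Markov's inequality, some scrambling makes each at most three times its mean. Apply (2). ∎

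**Lemma 4.** *Suppose that $V_j=0$ whenever $|j|\ge m+\tau$. Then every scrambling has $\eta_t(D_2)\ge1/2$ for all $t$ with $2^t\ge(8qs)^qs^\tau$.*

*Proof.* Fix $j\in\mathcal T_{b+t}$. Let $\alpha_k$ be the largest nonnegative integer with $s^{-\alpha_k}\ge8q2^{-j_k}$, or $0$ if there is none. In both cases $s^{-\alpha_k}\le8qs2^{-j_k}$, so $|\alpha|\ge m+\tau$.

If some $\alpha_k\ge m$, then $2^{-j_k}<1/n$. Every run is then alone in its cell, because $D_2$ is an LHD.

Otherwise, each $s$-adic box with sides $s^{-\alpha_k}$ contains at most one run, since $V_\alpha=0$. For each $k$ with $\alpha_k\ge1$, discard the runs whose $k$th coordinate is at distance less than $2^{-j_k}$ from an endpoint of its $s$-adic interval. This discards a proportion at most $4\cdot2^{-j_k}s^{\alpha_k}\le1/(2q)$ for each $k$, so at least half of the runs remain. For every shift, the cell of a remaining run lies inside its $s$-adic box and contains no other run. ∎

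***Proof of Theorem 2.*** We use polynomial nets of the type studied by Faure (1982) and Tezuka (1993). Fix distinct monic irreducible polynomials $P_1,\dots,P_q\in\mathbb F_s[X]$, none equal to $X-1$. Let $\tau_k=\deg P_k$ and $\tau=\sum_k\tau_k$. Let $V$ consist of the polynomials of degree less than $m$, and put

$$
g_{k,\alpha}=X^{\alpha\bmod\tau_k}P_k^{\lfloor\alpha/\tau_k\rfloor},\qquad0\le\alpha<m.
$$

These form bases, because $\deg g_{k,\alpha}=\alpha$. The first $y\tau_k$ digits of $f$ in the $k$th basis vanish exactly when $P_k^y$ divides $f$.

If $|j|\le m-\tau$, round each $j_k$ up to a multiple of $\tau_k$. The resulting digit conditions express divisibility by a polynomial whose degree equals their number and is at most $m$. They are therefore independent, so the bases have quality $\tau$. Rounding down instead shows that

$$
V_j=0\quad\text{whenever }|j|\ge m+\tau. \tag{10}
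$$

Lemma 4 now gives the claim on $\eta_t$.

Let $\Lambda$ be the affine space of forms satisfying $\lambda(g_{k,m-1})=g_{k,m-1}(1)$ for all $k$. It contains evaluation at $1$, so $|\Lambda|\ge s^{m-q}$. The prescribed values are nonzero, so any distinct members of $\Lambda$ meet the hypotheses of Lemma 2. Put

$$
\Gamma=\log(s^{m-q}/p)\ge\log2,
$$

and note that $m/\Gamma\asymp\omega$. It suffices to bound $\mathcal E$ on a subset of $\Lambda$ of relative size at least $e^{-\Gamma}$, since such a subset has at least $p$ members. We do this in two ways.

*First bound.* We use a sequential form of the local lemma, in the manner of Peres and Schlag (2010). Let $W$ be the least positive integer such that $W\ge m/\Gamma$ and $W\ge\nu+\tau$, where

$$
\nu=\tau+\big\lceil\log_s(20s^qWm^{d-1})\big\rceil.
$$

Then $W\le C(\omega+(d-1)\log m)\le Cm$. Put $Y=\lceil m/W\rceil\le\Gamma+1$.

Let $\lambda$ be uniform on $\Lambda$. For $0\le y<Y$, let $Z_y$ be the part of the sum $\mathcal E(\lambda)$ over the shapes with

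$$
yW\le j_1<(y+1)W,\qquad\tau\le m-|j|\le\nu.
$$

Let $\mathcal F_y$ be the $\sigma$-field generated by the restriction of $\lambda$ to $V_{yW\mathbf e}$. These fields decrease as $y$ increases, and $Z_y$ is $\mathcal F_y$-measurable.

For a shape $j$ occurring in $Z_y$, (10) and $W\ge\nu+\tau$ give $V_j\cap V_{(y+2)W\mathbf e}=0$. Given $\mathcal F_{y+2}$, the form $\lambda$ is uniform subject to prescribed values on

$$
V_{(y+2)W\mathbf e}+\operatorname{span}\{g_{1,m-1},\dots,g_{q,m-1}\}.
$$

This space meets $V_j$ in dimension at most $q$. Thus $\Pr\{\lambda(V_j)=0\mid\mathcal F_{y+2}\}\le s^{q-(m-|j|)}$. At most $Wm^{d-1}$ shapes in $Z_y$ have a given value of $|j|$, so

$$
\mathrm E(Z_y\mid\mathcal F_{y+2})\le2s^{q+\nu}Wm^{d-1}\le s^{2\nu}/10.
$$

Let $\pi_y$ be the probability that $Z_{y'}<s^{2\nu}$ for all $y'\ge y$, with $\pi_Y=\pi_{Y+1}=1$. The conditional Markov inequality gives $\pi_y\ge\pi_{y+1}-\pi_{y+2}/10$. By downward induction, $\pi_y\ge0.8\,\pi_{y+1}$. Since $\Gamma\ge\log2$,

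$$
\pi_0\ge0.8^{\Gamma+1}\ge e^{-\Gamma}.
$$

On this event, $\lambda$ vanishes on no $V_j$ with $m-|j|=\nu$, because one such term would contribute $s^{2\nu}$. It then vanishes on no $V_j$ with $m-|j|>\nu$, because each of these contains a subspace of the former kind. Hence

$$
\mathcal E(\lambda)=\sum_yZ_y\le Ys^{2\nu}\le CWm^{2d-1}\le Cm^{2d-1}\big(\omega+(d-1)\log m\big). \tag{11}
$$

*Second bound.* This uses the self-similarity given by the Frobenius map, familiar from the example of Ledrappier (1978). Suppose that $\Gamma\ge2\log s$. Let $r$ be the least power of $s$ with $r\ge2m(\log s)/\Gamma$. Then $r\le C\omega$.

Impose on $\lambda\in\Lambda$ the conditions $\lambda(X^{ri})=1$ for $0\le ri<m$. They are consistent, since evaluation at $1$ satisfies them. Their number is $\lceil m/r\rceil\le\Gamma/\log s$. So they define a subset of relative size at least $e^{-\Gamma}$.

For $|j|\le m-\tau r$, the polynomial

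$$
f=\prod_kP_k^{\,r\lceil j_k/(r\tau_k)\rceil}
$$

has degree less than $m$ and lies in $V_j$. It is an $r$th power, hence a polynomial in $X^r$. Therefore $\lambda(f)=f(1)\ne0$. Only shapes with $m-|j|<\tau r$ can contribute to $\mathcal E(\lambda)$, and so

$$
\mathcal E(\lambda)\le Cm^ds^{2\tau r}\le Cm^de^{C_2\omega} \tag{12}
$$

for a constant $C_2\ge1$.

*Combining the bounds.* If $d=1$ or $m$ is bounded, (11) suffices. Let $d\ge2$ and let $m$ be large.

If $e^{C_2\omega}\le m$, then $\Gamma\asymp m/\omega$ is large and (12) applies. It gives the required minimum, because $e^{C_2\omega}\le m^{d-1}\omega$.

Otherwise $\log m<C_2\omega$, and (11) gives $\mathcal E(\lambda)\le Cm^d\cdot m^{d-1}\omega$. This again gives the required minimum, because $m^{d-1}\omega\le e^{dC_2\omega}$.

Since $m\asymp L$, Lemma 2 completes the proof. ∎

***Proof of Corollary 2.*** Theorem 1, the comment following it, and Theorem 2 give

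$$
c\,\omega^d\le n^2Q^*/L^d\le C\min\{L^{d-1}\omega,\ e^{C\omega}\}.
$$

The two sides have the same order if $d=1$ or if $\omega\asymp L$. They are both bounded exactly when $\omega$ is bounded, which is equivalent to $\limsup(\log p/\log n)<1$. The lower bound does not use the MCD property. ∎

***Proof of Theorem 3.*** The lower bound is (3). For the upper bound, use the bases from the proof of Theorem 2, but replace every $g_{k,m-1}$ by $X^{m-1}$.

For $|j|\le m-1-\tau$, the space $V_j$ is the direct sum of $\mathbb F_sX^{m-1}$ and the corresponding space for polynomials of degree less than $m-1$. So the new bases have quality $\tau+1$.

The $n/s$ forms with $\lambda(X^{m-1})=1$ meet the hypotheses of Lemma 2. None of them vanishes on any of these $V_j$, so $\mathcal E(\lambda)=0$. Apply Lemma 2 to any $p$ of them. ∎

***Proof of Corollary 3.*** By (2), condition (U) holds with a fixed $A$. Also $\omega\to\infty$. If $\eta_t(D_2)\ge\eta>0$ along a subsequence, then Theorem 1 gives $n^2Q(D)/L^d\ge c\,\omega^d\to\infty$ along it, a contradiction. ∎
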